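# How much inertia does the forward-backward-forward algorithm need? Sharp rates for deterministic methods with few inertial steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the sum of a maximally monotone operator and a monotone $L$-Lipschitz operator on a Hilbert space, with a zero within distance $R$ of the starting point. Call an iteration of Tseng's algorithm inertial if it starts from a point other than the current iterate. Given $L$, a budget of $N$ iterations and any $M\ge0$, we construct an algorithm that takes at most $M$ inertial steps and reaches a residual $O(LR\,N^{-1+2^{-M-1}})$. Thus one inertial step improves the rate $N^{-1/2}$ to $N^{-3/4}$, and $\lceil\log_2\log_2N\rceil$ of them give the optimal rate $1/N$. All other iterations are Fejér monotone. In infinite dimension we prove a lower bound that matches up to an absolute constant. It holds for every deterministic method with stepsizes at most $1/L$ and relaxation parameters in $[0,2]$, however its inertial steps are chosen. For the objective gap in convex minimization, the sharp rate of the same class is $LR^2/(N(M+1))$ when $M<N$.

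**Keywords:** *Monotone inclusion problem, forward-backward-forward algorithm, inertial method, Fejér monotonicity, complexity lower bound.*

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and $L$-Lipschitz, and $B:H\to2^H$ is maximally monotone. We study the problem

$$\text{find } x^*\in H \text{ such that } 0\in(A+B)x^*, \tag{1}$$

which covers variational inequalities, saddle point problems and composite minimization. The accuracy of a point $x$ is measured by $\operatorname{res}(x)=\operatorname{dist}(0,(A+B)x)$.

The forward-backward method [1] may diverge under these assumptions. Tseng [2] added a second forward step and obtained the forward-backward-forward (FBF) algorithm

$$\begin{cases}y_n=J_{\lambda B}(w_n-\lambda Aw_n),\\ x_{n+1}=y_n-\lambda(Ay_n-Aw_n),\end{cases} \tag{2}$$

where $w_n=x_n$, $J_{\lambda B}=(I+\lambda B)^{-1}$ and $0<\lambda<1/L$. It is Fejér monotone: no iteration increases the distance to any solution. Its best residual after $N$ iterations is $O(N^{-1/2})$ [3]. Inertial versions [4,5] take $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and give up Fejér monotonicity.

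In 2025, following the idea of [6,7], Altıparmak [8] used inertia at only half of the iterations of (2):

$$w_n=\begin{cases}x_n,& n\text{ even},\\ x_n+\alpha_n(x_n-x_{n-1}),& n\text{ odd}.\end{cases} \tag{3}$$

The purpose is to gain speed while keeping part of the Fejér property. Weak convergence is proved in [8], but no rate.

The optimal rate $O(1/N)$ is reached by anchored and momentum methods [9–13], and the lower bound is in [11,14]. These methods add their anchoring or momentum term at every iteration. Restarting from averages is known to accelerate under a sharpness condition [15], and long stepsizes accelerate the extragradient method on biaffine problems [16]. Terminal and periodic extrapolations of gradient descent are studied in [17,18].

We ask how rarely inertia can be used if it is to accelerate on all problems (1). We show that the best rate of a deterministic method with $N$ iterations, of which $M$ have $w_n\ne x_n$, is

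$$LR\,N^{-1+2^{-M-1}},$$

up to absolute constants. Here $R$ bounds the initial distance to a solution, the class of methods is that of Definition 2, and the lower bound is stated for infinite-dimensional $H$. In particular, the optimal rate is compatible with Fejér monotonicity at all but $\lceil\log_2\log_2N\rceil$ iterations. To our knowledge, even the rate $N^{-3/4}$ for one inertial step is new. Our inertial term is a weighted sum of past displacements, and a computable test decides when to apply it.

Section 2 fixes the class of methods and collects auxiliary facts. Section 3 contains the algorithm and both bounds. Sections 4 and 5 treat convex minimization and image restoration.

## 2. Preliminaries

**Definition 1:** An operator $B:H\to2^H$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is maximally monotone if it also has no proper monotone extension. A map $T:H\to H$ is nonexpansive if it is $1$-Lipschitz. In that case $(I-T)/2$ is monotone and $1$-Lipschitz.

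**Definition 2:** Let $N\ge1$ and $M\ge0$ be integers. An *$(N,M)$-method* starts from $w_0=x_0$. For $n=0,\dots,N-1$ it chooses $\lambda_n\in(0,1/L]$ and $\rho_n\in[0,2]$ and computes

$$y_n=J_{\lambda_nB}(w_n-\lambda_nAw_n),\qquad x_{n+1}=(1-\rho_n)w_n+\rho_n\big(y_n-\lambda_n(Ay_n-Aw_n)\big).$$

It must take $w_n=x_n$ except for at most $M$ indices, called *inertial steps*, at which $w_n$ may be any point of $H$. Finally it outputs any point $\hat x\in H$. Every choice, including the times of the inertial steps, is an arbitrary deterministic function of $x_0,L,R,N,M$ and the vectors $Aw_i,y_i,Ay_i$ computed so far.

**Lemma 1:** (Kirszbraun [19]) A $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space.

**Lemma 2:** [20] Let $\chi:H\to\mathbb R$ be convex and $G$-Lipschitz, and let $f(x)=\min_v\{\chi(v)+\frac12\|x-v\|^2\}$. Then $f$ is convex, $f\ge\chi-G^2/2$, and $f$ has the same minimizers and infimum as $\chi$. Its gradient $\nabla f=I-J_{\partial\chi}$ is $1$-Lipschitz and has norm at most $G$. In particular, $f(x)$ and $\nabla f(x)$ depend only on the values of $\chi$ on the closed ball of radius $G$ about $x$.

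For a step (2) with $\lambda=\mu/L$ and $\mu\in(0,1)$, we write

$$\kappa=\frac{1-\mu}{1+\mu},\qquad g_n=w_n-x_{n+1},\qquad m_n=\frac{w_n+x_{n+1}}2,\qquad \sigma_n=\|w_n-y_n\|+\|x_{n+1}-y_n\|.$$

The next lemma is a form of the basic estimate of [2].

**Lemma 3:** For any $w_n\in H$ we have $g_n\in\lambda(A+B)y_n$ and

$$\|g_n\|\le\sigma_n,\qquad 2\|m_n-y_n\|\le\sigma_n,\qquad 2\langle g_n,m_n-y_n\rangle\ge\kappa\sigma_n^2. \tag{4}$$

Moreover, for every $x\in H$,

$$\|w_n-x\|^2-\|x_{n+1}-x\|^2=2\langle g_n,m_n-x\rangle\ge2\langle g_n,y_n-x\rangle. \tag{5}$$

Hence $\|x_{n+1}-p\|\le\|w_n-p\|$ for every solution $p$ of (1).

**Proof:** Adding $\lambda Ay_n$ to $w_n-\lambda Aw_n-y_n\in\lambda By_n$ gives the inclusion. The first two estimates in (4) are triangle inequalities. Since $\|x_{n+1}-y_n\|\le\mu\|w_n-y_n\|$,

$$2\langle g_n,m_n-y_n\rangle=\|w_n-y_n\|^2-\|x_{n+1}-y_n\|^2\ge\kappa\sigma_n^2.$$

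This also gives (5). For $x=p$, the right side of (5) is nonnegative by monotonicity. ∎

## 3. Main result

We work under the following conditions.

**Condition 1:** The set $\Omega=(A+B)^{-1}(0)$ contains a point within distance $R>0$ of $x_0$.

**Condition 2:** The operator $A:H\to H$ is monotone with Lipschitz constant $L>0$, and $B$ is maximally monotone.

Given weights $\pi_i\ge0$ with sum $1$ on finitely many steps, we call

$$u=\sum_i\pi_ig_i,\qquad z=\sum_i\pi_im_i,\qquad \gamma=\sum_i\pi_i\langle g_i-u,m_i-z\rangle$$

their *moments*. If the weights are multiplied by $1-\beta$ and a new step $n$ receives the weight $\beta\in(0,1)$, the moments become

$$u'=(1-\beta)u+\beta g_n,\qquad z'=(1-\beta)z+\beta m_n,\qquad \gamma'=(1-\beta)\big(\gamma+\beta\langle g_n-u,m_n-z\rangle\big). \tag{6}$$

The algorithm runs Tseng's method, records the moments, and takes an inertial step when $\gamma$ has become small.

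**Algorithm 4** Sparse Inertial Forward-Backward-Forward Algorithm

**Initialization:** Choose $x_0\in H$, integers $N\ge1$ and $M\ge0$, and $\mu\in(0,1)$. Put $\lambda=\mu/L$, $k=\lceil N/2\rceil$ and

$$h_j=2^{-2j-5}\,N^{1-2^{j-M-1}},\qquad j=1,\dots,M+1.$$

**Iterative Steps:**

**Step 1:** Perform (2) with $w_n=x_n$ for $n=0,\dots,k-1$. Compute

$$u=\frac{x_0-x_k}k,\qquad z=\frac1k\sum_{n<k}m_n,\qquad \gamma=\frac{\|x_0-z\|^2-\|x_k-z\|^2}{2k}.$$

Fix the number $\bar E=\|u\|^2+2|\gamma|/h_1$, and set $n=k$, $j=1$.

**Step 2:** If $h_j\le2/\kappa$, go to Step 4. Otherwise begin *phase $j$* with the inertial step

$$w_n=z-\big(h_j-\tfrac12\big)u.$$

**Step 3:** Perform (2) from $w_n$, update $(u,z,\gamma)$ by (6) with $\beta=1/h_j$, and increase $n$ by one. If

$$2\gamma\le2^{-j}h_{j+1}\bar E, \tag{7}$$

increase $j$ by one and go to Step 2. Otherwise set $w_n=x_n$ and repeat Step 3.

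**Step 4:** Continue (2) with $w_n=x_n$. Output the point $\hat x=y_n$, $n<N$, for which $\|g_n\|$ is least.

**Remark 1:** The algorithm does not use $R$. It stores a fixed number of vectors and needs no operator evaluations beyond those in (2). By the identity in (5), Step 1 computes the moments of the uniform weights on the first $k$ steps. So $(u,z,\gamma)$ are at all times the moments of some weights on the steps already taken.

The first lemma turns small moments into a small residual. Its first line is the nonnegativity statement in the transportation formula of [21], which underlies the ergodic estimates of [3].

**Lemma 5:** Under Condition 2, the moments of any weights satisfy

$$\kappa^2\sum_i\pi_i\|g_i\|^2\le\|u\|^2+4\kappa\gamma.$$

**Proof:** By the monotonicity of $A+B$,

$$\sum_i\pi_i\langle g_i-u,y_i\rangle=\frac12\sum_{i,l}\pi_i\pi_l\langle g_i-g_l,y_i-y_l\rangle\ge0.$$

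Since $\sum_i\pi_i(g_i-u)=0$, this and (4) give

$$\gamma\ge\sum_i\pi_i\langle g_i-u,m_i-y_i\rangle\ge\sum_i\pi_i\Big(\frac{\kappa\sigma_i^2}2-\frac{\|u\|\sigma_i}2\Big)\ge\frac\kappa4\sum_i\pi_i\sigma_i^2-\frac{\|u\|^2}{4\kappa}.$$

It remains to use $\|g_i\|\le\sigma_i$. ∎

For $h>0$ define the energy $E_h=\|u\|^2+2\gamma/h$. We write $E'_h$ for the energy of the updated moments.

**Lemma 6:** Let $h>1$ and $w_n=z-(h-\frac12)u$, and apply (6) with $\beta=1/h$. Then

$$x_{n+1}=z'-\big(h-\tfrac12\big)u',\qquad E'_{h-1}=E_h,\qquad E'_h=E_h-\frac{2\gamma'}{h(h-1)}. \tag{8}$$

**Proof:** Since $hu'=(h-1)u+g_n$, we have

$$m_n-z=-\big(h-\tfrac12\big)u-\tfrac12g_n=-\tfrac h2(u+u').$$

Hence $z'=z-\frac12(u+u')$, and

$$z'-\big(h-\tfrac12\big)u'=z-\tfrac12u-hu'=w_n-g_n=x_{n+1}.$$

Since $\beta(g_n-u)=u'-u$, the last formula in (6) becomes

$$\frac h{h-1}\,\gamma'=\gamma+\frac h2\big(\|u\|^2-\|u'\|^2\big).$$

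Multiplying by $2/h$ gives $E'_{h-1}=E_h$, and the third identity follows. ∎

**Remark 2:** By (8), the relation $w_n=z-(h_j-\frac12)u$ persists throughout phase $j$. For $j\ge2$ the inertial step therefore reads

$$w_n=x_n-(h_{j-1}-h_j)\sum_i\pi_i(x_{i+1}-w_i).$$

If $h$ were lowered by one after every iteration, we would get $w_n=x_n+u$ at each step. This is the dual Halpern recursion of Yoon, Kim, Suh and Ryu [13], applied to the FBF map. The new point is that $h$ can be held fixed and then lowered at once to about $h^2/N$, at a suitable time.

**Theorem 7:** Suppose that Conditions 1 and 2 hold. Then Algorithm 4 is an $(N,M)$-method, and

$$\operatorname{res}(\hat x)\le\frac1\lambda\min_{n<N}\|g_n\|\le\frac{92}{\kappa\mu}\,LR\,N^{-1+2^{-M-1}}.$$

For all but at most $M$ indices $n$, the inequality $\|x_{n+1}-p\|\le\|x_n-p\|$ holds for every $p\in\Omega$. If Step 4 is continued indefinitely, $\{x_n\}$ converges weakly to a point of $\Omega$.

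**Proof:** Put $Q=N^{2^{-M-1}}$. The definition of $h_j$ gives

$$h_1=\frac N{128Q^2},\qquad \frac{h_j^2}{h_{j+1}}=2^{-2j-3}N,\qquad h_{j+1}\le\frac{h_j}4,\qquad h_{M+1}<1. \tag{9}$$

Let $J$ be the first index with $h_J\le2/\kappa$. Then $J\le M+1$, and only the phases $1,\dots,J-1$ can be executed. So there are at most $M$ inertial steps.

Take $p\in\Omega$ with $\|x_0-p\|\le R$. By Lemma 3, the points $x_0,\dots,x_k$ and the point $z$ of Step 1 lie within distance $R$ of $p$. In Step 1 we thus have $\|u\|\le2R/k$ and $|\gamma|\le2R^2/k$, so that

$$\bar E\le\frac{16R^2}{N^2}+\frac{8R^2}{N}\cdot\frac{128Q^2}{N}\le1040\,\frac{R^2Q^2}{N^2}. \tag{10}$$

We show by induction that Step 2 is reached with each index $j\le J$, and that at this moment

$$E_{h_j}\le(2-2^{1-j})\bar E. \tag{11}$$

For $j=1$ this follows from the definition of $\bar E$. Assume (11) for some $j<J$, and write $h=h_j>2$.

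Suppose that the test (7) fails after each of the first $t\ge1$ steps of phase $j$. By (8), each of these steps lowers $E_h$ by more than $2^{-j}h_{j+1}\bar E/h^2$. After the last of them $\gamma>0$, so $E_h>0$. Therefore

$$t\,2^{-j}h_{j+1}\bar E/h^2<2\bar E.$$

This forces $\bar E>0$ and, by (9), $t<2^{-j-2}N$. Also $1<h\le2^{-j-2}N$. Hence phase $j$ ends after fewer than $2^{-j-1}N$ steps.

The energy $E_h$ does not increase before the last step of the phase. Applying the second identity in (8) to that step, we find that at the end of the phase

$$E_{h-1}\le(2-2^{1-j})\bar E. \tag{12}$$

Since $h_{j+1}\le h-1$ and (7) now holds,

$$E_{h_{j+1}}=E_{h-1}+2\gamma\Big(\frac1{h_{j+1}}-\frac1{h-1}\Big)\le(2-2^{1-j})\bar E+2^{-j}\bar E.$$

This is (11) for $j+1$.

The number of steps before Step 4 is an integer smaller than $\lceil N/2\rceil+N/2$, so it is at most $N$. We claim that the final moments satisfy

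$$\|u\|^2+4\kappa\gamma\le8\bar E. \tag{13}$$

If $\gamma\ge0$, the left side is at most $4E_{h_J}$ because $\kappa\le2/h_J$, and (11) applies. If $\gamma<0$ and $J=1$, it is at most $\|u\|^2\le\bar E$. If $\gamma<0$ and $J\ge2$, it is at most $E_{h_{J-1}-1}$ because $h_{J-1}-1>1/\kappa$, and (12) applies.

Lemma 5, (13) and (10) now give

$$\min_{n<N}\|g_n\|\le\frac{\sqrt{8\bar E}}\kappa\le\frac{92RQ}{\kappa N}.$$

Since $g_n/\lambda\in(A+B)y_n$, the rate follows. The Fejér inequality is Lemma 3. From Step 4 on, the iteration is Tseng's with $\lambda<1/L$, which converges weakly to a point of $\Omega$ under Conditions 1 and 2 [2,20]. ∎

We turn to the lower bound. The hard operator consists of rotations in mutually orthogonal planes, each smaller and faster than the previous one. Ordinary steps circle around the center of the current rotation. An inertial step can reach that center, but this switches on the next rotation. The following lemma describes one plane, which we identify with $\mathbb C$.

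**Lemma 8:** Let $0<\theta\le\frac1{16}$, $\theta\le b\le1$ and $r>0$. Choose $\zeta\in\mathbb C$ with $|\zeta|^2=1-\theta$ and $|1-\zeta|=b$. Let $P$ be the projection onto the disk $\mathbb D=\{s:|s-r|\le r\}$, and put

$$S(s)=r+\zeta(Ps-r),\qquad a(s)=\tfrac12\big(s-S(s)\big),\qquad d(s)=|s-r|/r.$$

Then the following statements hold.

1. $|a(s)|\ge\frac12br\min\{1,d(s)\}$.
2. There is $\Psi:\mathbb R\times\mathbb C\to\mathbb C$ with $\Psi(0,0)=0$, $\Psi(1,\cdot)=S$ and
$$|\Psi(t,s)-\Psi(t',s')|^2\le(1-\theta)|s-s'|^2+5br^2(t-t')^2.$$
3. Let $b^2\le\theta$, $\lambda\in[0,1]$, $\rho\in[0,2]$ and $s^+=s-\rho\,a(s-\lambda a(s))$. Then $d(s^+)\ge\min\{d(s),\frac34\}-2\theta$. If $d(s)\le1$, then also $d(s^+)\le d(s)$.

**Proof:** The number $\zeta$ exists because $1-\sqrt{1-\theta}\le b\le1$.

(1) On $\mathbb D$ we have $2|a(s)|=b|s-r|$. Outside $\mathbb D$ we have $2|a(s)|=r|d(s)-\zeta|\ge rb$.

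(2) The map $S$ is $\sqrt{1-\theta}$-Lipschitz. Since $0\in\mathbb D$, we have $|Ps|\le\min\{|s|,2r\}$. From $S(s)=\zeta Ps+(1-\zeta)r$ we get

$$|S(s)|^2\le(1-\theta)|s|^2+4br^2+b^2r^2\le(1-\theta)|s|^2+5br^2.$$

So the required inequality holds on $\{(0,0)\}\cup(\{1\}\times\mathbb C)$. Apply Lemma 1 with the Euclidean norm defined by its right side.

(3) Let $d(s)\le1$ and $\omega=(1-\zeta)/2$. Then

$$|\omega|^2\le\theta/4,\qquad \operatorname{Re}\omega=|\omega|^2+\theta/4\le\theta/2,\qquad |1-\lambda\omega|\le1.$$

On $\mathbb D$ we have $a(s)=\omega(s-r)$. Hence $s-\lambda a(s)\in\mathbb D$, and $s^+-r=(1-\rho\eta)(s-r)$ with $\eta=\omega(1-\lambda\omega)$. The identity

$$\operatorname{Re}\eta=\operatorname{Re}\omega-2\lambda(\operatorname{Re}\omega)^2+\lambda|\omega|^2$$

gives $|\eta|^2\le|\omega|^2\le\operatorname{Re}\eta\le\theta$. Therefore $1-2\theta\le|1-\rho\eta|\le1$, which proves both claims.

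Now let $d(s)>1$. Every $v\in\mathbb C$ satisfies $2|a(v)|\le r(\max\{d(v)-1,0\}+b)$. The point $v=s-\lambda a(s)$ lies between $s$ and $S(s)\in\mathbb D$, so $d(v)\le d(s)$. Thus $|s^+-s|\le r(d(s)-1+b)$, and $d(s^+)\ge1-b\ge\frac34$. ∎

**Theorem 9:** Let $H$ be infinite-dimensional, $x_0\in H$ and $L,R>0$. For every $(N,M)$-method there is a problem satisfying Conditions 1 and 2, with $B=0$, on which

$$\operatorname{res}(\hat x)\ge2^{-21}LR\,N^{-1+2^{-M-1}}.$$

**Proof:** By translation and scaling, assume $x_0=0$ and $L=1$. With $B=0$ a step reads

$$y_n=w_n-\lambda_nAw_n,\qquad x_{n+1}=w_n-\rho_n\lambda_nAy_n.$$

We take $A=(I-T)/2$ with $T$ nonexpansive, and we build $T$ while the method runs, by the resisting oracle technique [22]. Put $Q=N^{2^{-M-1}}$.

**Case 1: $Q<2^{13}$.** Here the known bound for unrestricted methods suffices, and we recall the argument of [14]. List the $2N$ query points, followed by $\hat x$. Choose orthonormal vectors $e_1,\dots,e_{2N+1}$ successively, with $e_i$ orthogonal to the first $i$ points of the list. Let

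$$Tx=\alpha e_1+\sum_{i=1}^{2N}\langle x,e_i\rangle e_{i+1}-\langle x,e_{2N+1}\rangle e_1,\qquad \alpha=\frac{2R}{\sqrt{2N+1}}.$$

The answer to the $i$th query involves only $e_1,\dots,e_i$, so the construction is consistent. The map $T$ is nonexpansive and fixes $\frac\alpha2\sum_ie_i$, which has norm $R$. Since $\langle T\hat x-\hat x,\sum_ie_i\rangle=\alpha$, we get $\|A\hat x\|\ge R/(2N+1)\ge2^{-15}RQ/N$.

**Case 2: $Q\ge2^{13}$.** For $0\le j\le M+1$ put

$$\theta=\frac1{16N},\qquad b_j=2^{-17-3j}\,\frac{Q^{2^j}}N,\qquad \varepsilon=\frac{b_0R}2,\qquad r_j=\frac\varepsilon{b_j}.$$

Then $b_0\ge\theta$, $b_{j+1}\ge2b_j$, $b_M^2\le\theta$ and $b_{M+1}\le1$. Consequently the $r_j$ decrease and $r_j\le2^{-j-1}R$. For $j\ge1$,

$$\frac{b_jr_j^2}{r_{j-1}^2}=\frac{b_{j-1}^2}{b_j}=2^{-7-3j}\theta. \tag{14}$$

Let $a_j$ and $\Psi_j$ be the maps of Lemma 8 for $(\theta,b_j,r_j)$.

*Construction.* Split the computation into runs, starting a new run at each inertial step. Regard $\hat x$ as the starting point of a last run with no steps. The runs are numbered $0,\dots,J$, where $J\le M+1$. Let run $j$ start at $v_j$ and have $N_j$ steps.

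When the method announces $v_j$, choose a two-dimensional subspace $V_j$ orthogonal to $V_0,\dots,V_{j-1}$, to all earlier query points and to $v_j$. Let $s_j(x)\in\mathbb C$ be the component of $x$ in $V_j$, and put

$$d_j(x)=\frac{|s_j(x)-r_j|}{r_j},\qquad \Delta_j(x)=\max_{i\le j}d_i(x).$$

Define decreasing thresholds by $\ell_0=\frac34$ and $\ell_j=\ell_{j-1}-2\theta N_{j-1}-2^{-j-2}$. They satisfy $\ell_j\ge\frac34-\frac18-\frac14=\frac38$.

Let $\varphi_0=1$. For $j\ge1$, let $\varphi_j(x)$ be the projection of $1-2^{j+2}(\Delta_{j-1}(x)-\ell_j)$ onto $[0,1]$. Thus

$$\varphi_j=1\ \text{ where }\Delta_{j-1}\le\ell_j,\qquad \varphi_j=0\ \text{ where }\Delta_{j-1}\ge\ell_{j-1}-2\theta N_{j-1}. \tag{15}$$

Let $T_j$ leave the component orthogonal to $V_0\oplus\dots\oplus V_j$ unchanged, and set

$$s_i(T_jx)=\Psi_i\big(\varphi_i(x),s_i(x)\big),\qquad 0\le i\le j.$$

The queries of run $j$ are answered with $A_j=(I-T_j)/2$.

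*Each $T_j$ is nonexpansive and has a fixed point of norm at most $R$.* For $x,x'\in H$ put $X=\sum_{i\le j}|s_i(x)-s_i(x')|^2$. For $1\le i\le j$ we have $|\varphi_i(x)-\varphi_i(x')|^2\le4^{i+2}X/r_{i-1}^2$. By Lemma 8(2) and (14),

$$\sum_{i\le j}|s_i(T_jx)-s_i(T_jx')|^2\le(1-\theta)X+\sum_{i\ge1}5\cdot4^{i+2}\,2^{-7-3i}\,\theta X\le X.$$

So $T_j$ is nonexpansive. The point of $V_0\oplus\dots\oplus V_j$ with components $r_0,\dots,r_j$ has norm at most $R$. It is fixed, because $\varphi_0=\dots=\varphi_j=1$ there.

*A run stays away from the fixed point.* We claim that

$$\|A_jv_j\|\ge\tfrac3{16}\varepsilon,\qquad \Delta_j(x)\ge\ell_j-2\theta N_j\quad\text{for every query point }x\text{ of run }j. \tag{16}$$

Since $d_j(v_j)=1$, there is a least $i\le j$ with $d_i(v_j)\ge\ell_j$. Then $v_j$ belongs to

$$C=\{x:\ d_l(x)\le\ell_j\text{ for all }l<i\}.$$

By (15), $\varphi_0=\dots=\varphi_i=1$ on $C$. Hence $s_l(A_jx)=a_l(s_l(x))$ for $x\in C$ and $l\le i$. Lemma 8(1), applied in $V_i$, gives the first part of (16).

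If run $j$ has any steps, then $j\le M$, so Lemma 8(3) applies in $V_0,\dots,V_i$. Suppose $w_n\in C$. The lemma with $(\lambda,\rho)=(0,\lambda_n)$ shows that $y_n\in C$. With $(\lambda,\rho)=(\lambda_n,\rho_n\lambda_n)$ it then shows that $x_{n+1}\in C$. It also shows that $d_i(y_n)$ and $d_i(x_{n+1})$ are at least $\min\{d_i(w_n),\frac34\}-2\theta$. Since $\ell_j\le\frac34$, induction along the run proves the second part of (16).

*Later maps preserve earlier answers.* Let $x$ be a query point of a run $l<j$. Then $s_j(x)=0$, and (16) gives

$$\Delta_{j-1}(x)\ge\ell_l-2\theta N_l\ge\ell_{j-1}-2\theta N_{j-1}.$$

Hence $\varphi_j(x)=0$ and $s_j(T_jx)=\Psi_j(0,0)=0$. This means that $T_jx=T_{j-1}x$.

All answers therefore agree with the single operator $A=A_J$, and on this operator the method outputs $\hat x=v_J$. By (16),

$$\|A\hat x\|\ge\tfrac3{16}\varepsilon=\tfrac3{32}\,2^{-17}RQ/N\ge2^{-21}RQ/N.\qquad∎$$

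**Corollary 10:** Let $H$ be infinite-dimensional. Over the problems satisfying Conditions 1 and 2, the best worst-case residual of an $(N,M)$-method lies between $2^{-21}$ and $552$ times $LR\,N^{-1+2^{-M-1}}$. For $N\ge2$, the choice $M=\lceil\log_2\log_2N\rceil$ gives $\operatorname{res}(\hat x)\le781\,LR/N$. Conversely, a guarantee $\operatorname{res}(\hat x)\le cLR/N$ with $c\ge1$ requires

$$M\ge\log_2\log_2N-\log_2(21+\log_2c)-1.$$

**Proof:** Use Theorem 7 with $\mu=\frac12$, and Theorem 9. The stated choice of $M$ gives $N^{2^{-M-1}}\le\sqrt2$. The guarantee implies $N^{2^{-M-1}}\le2^{21}c$, and we take logarithms twice. ∎

**Remark 3:** For odd $n$, rule (3) gives $w_n=w_{n-1}+(1+\alpha_n)(x_n-w_{n-1})$. This is a relaxation of the preceding step (compare [7]). So when $\alpha_n\in[0,1]$ and the stepsizes are at most $1/L$, the alternating inertial algorithm makes the same queries as an $(N,0)$-method. By Theorem 9 it cannot improve the worst-case order $N^{-1/2}$, whatever point it outputs.

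**Remark 4:** Let $T:H\to H$ be nonexpansive with a fixed point. Take $A=0$, $L=\mu$, and the maximally monotone $B$ with $J_B=(I+T)/2$. Then $\|w_n-Tw_n\|=2\|g_n\|$, so Theorem 7 gives the same rates for the Krasnosel'skiĭ–Mann iteration, and in particular for Douglas–Rachford splitting. Since Lemma 8(3) allows $\lambda=0$, the proof of Theorem 9 also covers the steps $x\mapsto(1-t)x+tTx$ with $t\in[0,1]$.

## 4. Application to convex minimization problem

Consider the problem

$$\min_{x\in H}F(x)=f(x)+\psi(x), \tag{17}$$

where $f$ is convex with an $L$-Lipschitz gradient and $\psi$ is proper, convex and lower semicontinuous. This is (1) with $A=\nabla f$ and $B=\partial\psi$. We now measure accuracy by the objective gap. For this measure the optimal order $N^{-2}$ requires inertia at a positive fraction of the iterations.

The algorithm below is an accelerated proximal scheme in the manner of [23,24], with each proximal step replaced by a run of (2).

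**Algorithm 11**

**Initialization:** Let $0\le M<N$, $\mu\in(0,1)$, $\lambda=\mu/L$, $k=\lfloor N/(M+1)\rfloor$ and $\bar y_0=v_0=x_0$.

**Iterative Steps:** For $j=0,\dots,M$, with $t_j=(j+2)/2$:

**Step 1:** Compute $c_j=(1-1/t_j)\bar y_j+v_j/t_j$.

**Step 2:** Run $k$ iterations of Tseng's algorithm from $c_j$. Let $c_j'$ be the last iterate, and let $\bar y_{j+1}$ be the mean of the $k$ points $y_n$.

**Step 3:** Compute $v_{j+1}=v_j+t_j(c_j'-c_j)$.

The output is $\hat x=\bar y_{M+1}$. Since $c_0=x_0$, this is an $(N,M)$-method, once any unused iterations are filled with ordinary steps.

**Theorem 12:** Let $0\le M<N$.

1. If (17) has a minimizer within distance $R$ of $x_0$, Algorithm 11 satisfies
$$F(\hat x)-\min F\le\frac{4LR^2}{\mu N(M+1)}.$$
2. If $H$ is infinite-dimensional, then for every $(N,M)$-method there is such a problem, with $\psi=0$, on which
$$F(\hat x)-\min F\ge\frac{LR^2}{504\,N(M+1)}.$$

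**Proof:** (1) Let $p$ be the given minimizer and $\delta_j=F(\bar y_j)-F(p)$. Since $g_n\in\lambda\partial F(y_n)$, summing (5) over run $j$ and using convexity gives

$$2\lambda k\big(F(\bar y_{j+1})-F(x)\big)\le\|c_j-x\|^2-\|c_j'-x\|^2,\qquad x\in\operatorname{dom}F.$$

Take $x=(1-1/t_j)\bar y_j+p/t_j$ and multiply by $t_j^2$. By convexity again,

$$2\lambda k\big(t_j^2\delta_{j+1}-t_j(t_j-1)\delta_j\big)\le\|v_j-p\|^2-\|v_{j+1}-p\|^2,$$

where the term with $\delta_0$ is absent. For $j\ge1$ we have $t_j(t_j-1)\le t_{j-1}^2$, so summation gives $2\lambda kt_M^2\delta_{M+1}\le R^2$. The claim follows from $k\ge N/(2(M+1))$.

(2) We use the function of Nemirovski and Yudin [22], smoothed locally as in [25]. Assume $x_0=0$ and $L=1$, and now put

$$k=\Big\lceil\frac N{M+1}\Big\rceil,\qquad \nu=2M+3,\qquad G=\frac R{14k\nu^{3/2}}.$$

Split the computation into pieces, starting a new piece at each inertial step and whenever the current piece has $k$ steps. Regard $\hat x$ as the start of a last piece. There are at most $N/k+(M+1)+1\le\nu$ pieces.

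When piece $i$ begins, choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to the starting points of the pieces $1,\dots,i$. At the end, complete the family to $e_1,\dots,e_\nu$ with orthonormal vectors orthogonal to all starting points. Let $f$ be the function of Lemma 2 for

$$\chi(x)=G\max\Big\{-\frac R{\sqrt\nu},\ \max_{1\le l\le\nu}\big(\langle x,e_l\rangle-6kGl\big)\Big\}.$$

During piece $i$, answer the queries with the terms $l>i$ omitted. The gradients have norm at most $G$, so these queries stay within $2kG$ of the start of the piece. Within $3kG$ of that point, for $l>i$,

$$\langle x,e_l\rangle-6kGl\le-3kG-6kGi\le\langle x,e_i\rangle-6kGi.$$

By Lemma 2, the answers are therefore those of $f$.

The function $f$ attains its minimum $-GR/\sqrt\nu$ at $-(R/\sqrt\nu)\sum_le_l$, a point of norm $R$. The output is orthogonal to some $e_i$, so $f(\hat x)\ge-6k\nu G^2-G^2/2$. Thus

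$$f(\hat x)-\min f\ge\frac{GR}{\sqrt\nu}-7k\nu G^2=\frac{R^2}{28k\nu^2}.$$

Finally, $k\le2N/(M+1)$ and $\nu\le3(M+1)$. ∎

Table 1. Sharp worst-case orders of $(N,M)$-methods in infinite dimension, for $L=R=1$.

| Inertial steps $M$ | Residual in (1) | Objective gap in (17) |
|---|---|---|
| $0$ | $N^{-1/2}$ | $N^{-1}$ |
| $1$ | $N^{-3/4}$ | $N^{-1}$ |
| $2$ | $N^{-7/8}$ | $N^{-1}$ |
| $\lceil\log_2\log_2N\rceil$ | $N^{-1}$ | $(N\log\log N)^{-1}$ |
| $\lfloor N/2\rfloor$ | $N^{-1}$ | $N^{-2}$ |

## 5. Application to image restoration problem

Let $K$ be a blurring matrix, $c$ an observed image, $D$ a finite difference matrix and $\tau>0$. The anisotropic total variation model is

$$\min_{x\in\mathbb R^d}\ \tfrac12\|Kx-c\|^2+\tau\|Dx\|_1.$$

Let $N_C$ be the normal cone of $C=\{v:\|v\|_\infty\le\tau\}$. The optimality system of the model is (1) with

$$A(x,v)=\big(K^T(Kx-c)+D^Tv,\ -Dx\big),\qquad B(x,v)=\{0\}\times N_C(v).$$

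The operator $A$ is monotone with Lipschitz constant $L=\|K\|^2+\|D\|$, and $J_{\lambda B}$ clips the entries of $v$ to $[-\tau,\tau]$. A solution exists because the objective is invariant along $\ker K\cap\ker D$ and coercive on its orthogonal complement.

Let $R$ bound the initial primal-dual distance to a solution, and let $N\ge2$. By Theorem 7, Algorithm 4 with $\mu=\frac12$ and $M=\lceil\log_2\log_2N\rceil$ satisfies this system up to a residual $781\,LR/N$. For every budget $N\le2^{32}$ it takes at most five inertial steps. This is a worst-case guarantee with unoptimized constants, and we report no numerical experiments.

## 6. Conclusion

For the methods of Definition 2, we have determined up to absolute constants how the dimension-free worst-case accuracy depends on the number of inertial steps. For monotone inclusions, each inertial step halves the gap between the exponent of the rate and its optimal value $1$. Consequently $\log_2\log_2N+O(1)$ inertial steps are necessary and sufficient for the rate $1/N$, and every other iteration can be an ordinary Fejér monotone step of Tseng's algorithm. For the objective gap in convex minimization, the rate $N^{-2}$ requires a number of inertial steps proportional to $N$.

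Algorithm 4 uses $N$ and $L$, and it selects the times of its inertial steps adaptively. We leave open whether times and coefficients fixed in advance can give the same rates, and whether the lower bounds extend to randomized methods.

## References

[1] Lions, P. L., and Mercier, B., Splitting algorithms for the sum of two nonlinear operators. **SIAM Journal on Numerical Analysis**, 16, 964-979, (1979).

[2] Tseng, P., A modified forward-backward splitting method for maximal monotone mappings. **SIAM Journal on Control and Optimization**, 38(2), 431-446, (2000).

[3] Monteiro, R. D. C., and Svaiter, B. F., On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. **SIAM Journal on Optimization**, 20(6), 2755-2787, (2010).

[4] Boţ, R. I., and Csetnek, E. R., An inertial forward-backward-forward primal-dual splitting algorithm for solving monotone inclusion problems. **Numerical Algorithms**, 71, 519-540, (2016).

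[5] Boţ, R. I., Sedlmayer, M., and Vuong, P. T., A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. **Journal of Machine Learning Research**, 24(8), 1-37, (2023).

[6] Mu, Z., and Peng, Y., A note on the inertial proximal point method. **Statistics, Optimization and Information Computing**, 3(3), 241-248, (2015).

[7] Iutzeler, F., and Hendrickx, J. M., A generic online acceleration scheme for optimization algorithms via relaxation and inertia. **Optimization Methods and Software**, 34(2), 383-405, (2019).

[8] Altıparmak, E., An alternating inertial forward-backward-forward algorithm for solving monotone inclusion problem and its applications. **J. BAUN Inst. Sci. Technol.**, 27(2), 654-666, (2025).

[9] Lieder, F., On the convergence rate of the Halpern-iteration. **Optimization Letters**, 15, 405-418, (2021).

[10] Kim, D., Accelerated proximal point method for maximally monotone operators. **Mathematical Programming**, 190, 57-87, (2021).

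[11] Yoon, T., and Ryu, E. K., Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. **International Conference on Machine Learning**, (2021).

[12] Cai, Y., Oikonomou, A., and Zheng, W., Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. **International Conference on Machine Learning**, (2024).

[13] Yoon, T., Kim, J., Suh, J. J., and Ryu, E. K., Optimal acceleration for minimax and fixed-point problems is not unique. **International Conference on Machine Learning**, (2024).

[14] Park, J., and Ryu, E. K., Exact optimal accelerated complexity for fixed-point iterations. **International Conference on Machine Learning**, (2022).

[15] Applegate, D., Hinder, O., Lu, H., and Lubin, M., Faster first-order primal-dual methods for linear programming using restarts and sharpness. **Mathematical Programming**, 201, 133-184, (2023).

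[16] Wu, Y., Zheng, W., Cai, Y., and Luo, H., Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, (2026).

[17] Luner, A., and Grimmer, B., On averaging and extrapolation for gradient descent. arXiv:2402.12493, (2024).

[18] Liu, K., Terminal and periodic extrapolation in gradient descent. arXiv:2612.21818, (2026).

[19] Kirszbraun, M. D., Über die zusammenziehende und Lipschitzsche Transformationen. **Fundamenta Mathematicae**, 22, 77-108, (1934).

[20] Bauschke, H. H., and Combettes, P. L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces. **Springer**, (2011).

[21] Burachik, R. S., Sagastizábal, C. A., and Svaiter, B. F., ε-Enlargements of maximal monotone operators: theory and applications. In Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, **Kluwer**, 25-43, (1999).

[22] Nemirovski, A. S., and Yudin, D. B., Problem Complexity and Method Efficiency in Optimization. **Wiley**, (1983).

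[23] Güler, O., New proximal point algorithms for convex minimization. **SIAM Journal on Optimization**, 2(4), 649-664, (1992).

[24] Monteiro, R. D. C., and Svaiter, B. F., An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. **SIAM Journal on Optimization**, 23(2), 1092-1125, (2013).

[25] Guzmán, C., and Nemirovski, A., On lower complexity bounds for large-scale smooth convex optimization. **Journal of Complexity**, 31(1), 1-14, (2015).
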